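\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}

\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{center}
{\Large A short proof of the concentration of $p$-norms, $p\ge 2$, for independent $p$-sub-exponential coordinates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Zajkowski proved that, for $p\ge 2$, the $p$-norm of a random vector with independent $p$-sub-exponential coordinates and equal $p$-th absolute moments satisfies a dimension-free concentration bound in the Orlicz norm $\psi_p$. We give a short, self-contained proof. It uses neither Bernstein's inequality nor any other tail estimate: the expectation that defines the Orlicz norm is bounded directly, by a change of variable in an integral over $[-1,1]$. The proof gives an explicit constant and does not need the moments to be equal.
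\end{abstract}

{\it 2020 Mathematics Subject Classification: 60E15, 46E30.}

{\it Key words: Concentration of the norm, $p$-sub-exponential random variables, Orlicz norms, method of mixtures.}

\section{Introduction and results}

If a random vector in $\mathbb{R}^n$ has independent sub-Gaussian coordinates with unit second moments, then its Euclidean length differs from $\sqrt n$ by a sub-Gaussian error whose size does not depend on $n$; see Liaw et al. \cite{LMPV} or Vershynin \cite[Th.~3.1.1]{Ver}. Zajkowski \cite{Zaj} extended this fact to $p$-norms with $p\ge 2$. The purpose of this note is to prove his theorem by a simpler argument.

For $p\ge 1$, a random variable $Z$ is called {\it $p$-sub-exponential} if
$$
\|Z\|_{\psi_p}:=\inf\big\{K>0:\;\E\exp(|Z/K|^p)\le 2\big\}
$$
is finite. By monotone convergence, $\E\exp(|Z/K|^p)\le 2$ for every positive $K\ge\|Z\|_{\psi_p}$. For a random vector $X=(X_1,\dots,X_n)$ we write
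$$
|X|_p=\Big(\sum_{i=1}^n|X_i|^p\Big)^{1/p},\qquad
m_p=\Big(\frac1n\sum_{i=1}^n\E|X_i|^p\Big)^{1/p},\qquad
K_p=\max_{1\le i\le n}\|X_i\|_{\psi_p}.
$$
The inequality $y\le e^y-1$ shows that $m_p\le K_p$. We leave aside the case $m_p=0$, in which $X=0$ almost surely.

The main theorem of \cite{Zaj} says that if $p\ge2$ and the $X_i$ are independent and $p$-sub-exponential, with $\E|X_1|^p=\dots=\E|X_n|^p$, then
\begin{equation}\label{zaj}
\big\||X|_p-n^{1/p}m_p\big\|_{\psi_p}\le 6^{1/p}C\Big(\frac{K_p}{m_p}\Big)^{p-1}K_p
\end{equation}
for a universal constant $C$. We prove it in the following form.

\begin{thm}\label{main}
Let $p\ge 2$, and let $X_1,\dots,X_n$ be independent $p$-sub-exponential random variables with $m_p>0$. Then
$$
\big\||X|_p-n^{1/p}m_p\big\|_{\psi_p}\le 16^{1/p}\,\frac{K_p^2}{m_p}.
$$
In particular, {\rm(\ref{zaj})} holds with $C=\sqrt{8/3}$.
\end{thm}

The proofs in \cite{LMPV,Ver,Zaj} follow a common plan. They bound the $\psi_1$-norms of the centered variables $|X_i|^p-\E|X_i|^p$ and apply Bernstein's inequality to their sum. They then transfer its two tail regimes from $|X|_p^p$ to $|X|_p$, and finally convert the tail estimate back into an Orlicz norm. Bernstein's inequality in turn rests on a bound for the moment generating function and a constrained Chernoff optimization; a streamlined derivation is given by Pinelis \cite{Pin}.

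Of these steps we keep only the bound for the moment generating function, which takes one line for the uncentered variables. The others are replaced by the single pointwise inequality (\ref{key}) below. It covers small and large deviations, on both sides, without any division into cases.

For $p=2$ and unit second moments, Jeong, Li, Plan and Y{\i}lmaz \cite[Sec.~4]{JLPY} showed that the optimal dependence on $K_2$ is $K_2\sqrt{\log K_2}$. They follow the plan above with a refined Bernstein inequality; see also Shen and Lv \cite{SL} for finer tail bounds. Our argument gives such a logarithmic bound as well, if the moment generating function is estimated by Jensen's inequality. This refinement is not needed for Theorem \ref{main}.

\begin{pro}\label{sharp}
Under the assumptions of Theorem \ref{main},
$$
\big\||X|_p-n^{1/p}m_p\big\|_{\psi_p}\le \Big(16\log_2\frac{2K_p^p}{m_p^p}\Big)^{1/p}K_p.
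$$
\end{pro}

\begin{rem}
The contribution of this note is the proof rather than the order of the bounds. For equal moments, and with an unspecified constant in place of $16$, both bounds can also be deduced by applying the Euclidean results of \cite{Ver} and \cite{JLPY} to the variables $|X_i/m_p|^{p/2}$ and using (\ref{root}) below. Our proofs use none of the cited results.
\end{rem}

Section \ref{sec2} contains the one lemma that we need. In Section \ref{sec3} we deduce both results from it.

\section{Roots of sub-exponential random variables}\label{sec2}

\begin{lem}\label{lem}
Let $S\ge 0$ be a random variable and $\mu>0$ a number such that
\begin{equation}\label{mgf}
\E e^{t(S-\mu)}\le e^{\mu t^2}\qquad\text{for all }|t|\le 1.
\end{equation}
Then $\|S^{1/p}-\mu^{1/p}\|_{\psi_p}\le 16^{1/p}$ for every $p\ge 2$.
\end{lem}

\begin{proof}
Fix a value of $S$ and put
$$
D=\sqrt S-\sqrt\mu,\qquad u=\frac{D}{4(\sqrt S+\sqrt\mu)}.
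$$
Then $|u|\le 1$, $u(S-\mu)=D^2/4$ and $\mu u^2\le D^2/16$. For $s\in[-1,1]$, the midpoint $t=(u+s)/2$ lies in $[-1,1]$ and satisfies $2t^2\le u^2+s^2$, so
$$
t(S-\mu)-2\mu t^2\ \ge\ \frac{D^2}{16}+\frac{s(S-\mu)}{2}-\mu s^2 .
$$
Exponentiate and integrate over $s\in[-1,1]$, where $ds=2\,dt$. This gives
\begin{equation}\label{key}
\begin{split}
2\int_{-1}^1e^{t(S-\mu)-2\mu t^2}\,dt
&\ \ge\ e^{D^2/16}\int_{-1}^1e^{s(S-\mu)/2}\,e^{-\mu s^2}\,ds\\
&\ \ge\ e^{D^2/16}\int_{-1}^1e^{-\mu s^2}\,ds,
\end{split}
\end{equation}
where in the last step we paired $s$ with $-s$ and used $\cosh\ge 1$.

By (\ref{mgf}) and Tonelli's theorem, the expectation of the left-hand side is at most $2\int_{-1}^1e^{-\mu t^2}dt$. The integrals cancel, and we are left with $\E e^{D^2/16}\le 2$. Finally, $x\mapsto x^{2/p}$ is increasing and subadditive on $[0,\infty)$ for $p\ge2$, whence
\begin{equation}\label{root}
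|S^{1/p}-\mu^{1/p}|^p\le\big(\sqrt S-\sqrt\mu\big)^2=D^2.
\end{equation}
Thus $\E\exp\big(|S^{1/p}-\mu^{1/p}|^p/16\big)\le 2$, as claimed.
\end{proof}

\begin{rem}
Integrating an exponential moment bound against a Gaussian weight is the classical method of mixtures; see de la Pe\~na, Klass and Lai \cite{PKL}. A truncated Gaussian weight, with a shift of the variable inside its support, is used by Faury et al. \cite[proof of Th.~1]{FACF} to obtain a tail inequality for martingales. In the version above, the midpoint substitution makes the two normalizing integrals identical, and its Jacobian supplies exactly the number $2$ in the definition of the Orlicz norm.

That square roots of nonnegative sums can have Gaussian tails is an old observation; for binomial variables see Okamoto \cite{Oka}. Inequality (\ref{root}) is a variant of the one by which \cite{Zaj} reduces a dimension-dependent estimate to the case $p=1$.
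\end{rem}

\section{Proofs of the results}\label{sec3}

Both statements are homogeneous in $X$, so we may assume that $K_p=1$. Put $Y_i=|X_i|^p$ and $a=m_p^p\in(0,1]$. The variables $Y_i$ are independent and nonnegative, and
$$
\E e^{Y_i}\le 2,\qquad \sum_{i=1}^nY_i=|X|_p^p,\qquad\sum_{i=1}^n\E Y_i=na.
$$

\begin{proof}[Proof of Theorem \ref{main}]
For $y\ge0$ and $|\lambda|\le1$, comparing power series gives the standard bound $e^{\lambda y}\le 1+\lambda y+\lambda^2(e^y-1)$ (cf. \cite[Lem.~1]{Pin}). Hence
$$
\E e^{\lambda Y_i}\le 1+\lambda\E Y_i+\lambda^2\le\exp\big(\lambda\E Y_i+\lambda^2\big).
$$
Take $\lambda=at$ with $|t|\le1$ and multiply over $i$. By independence,
$$
\E\exp\big(ta|X|_p^p\big)\le\exp\big(na^2t+na^2t^2\big),
$$
which is (\ref{mgf}) for $S=a|X|_p^p$ and $\mu=na^2$. Since
$$
S^{1/p}-\mu^{1/p}=m_p\big(|X|_p-n^{1/p}m_p\big),
$$
Lemma \ref{lem} gives the stated bound. It implies (\ref{zaj}) with $C=\sqrt{8/3}$, because $16^{1/p}\le 6^{1/p}\sqrt{8/3}$ and $K_p/m_p\le(K_p/m_p)^{p-1}$ for $p\ge2$.
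\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
Let $b=\log_2(2/a)\ge1$, and let $V$ be a random variable with the probability density $(na)^{-1}\sum_{i}\mathbb{P}(Y_i>y)$, $y>0$. Writing $e^{\lambda Y_i}-1=\int_0^{Y_i}\lambda e^{\lambda y}dy$, we get
$$
\sum_{i=1}^n\big(\E e^{\lambda Y_i}-1\big)=na\,\E\big(\lambda e^{\lambda V}\big)\qquad(\lambda\le1).
$$
The case $\lambda=1$ shows that $\E e^V\le 1/a\le 2^b$. For every $\lambda\le 1$, of either sign, the function $z\mapsto\lambda z^\lambda$ is nondecreasing and concave on $(0,\infty)$. So independence, the bound $\ln x\le x-1$ and Jensen's inequality give
$$
\ln\E\exp\big(\lambda|X|_p^p\big)\le na\,\E\big(\lambda e^{\lambda V}\big)\le na\,\lambda\,2^{b\lambda}.
$$
Take $\lambda=t/b$ with $|t|\le 1$. By convexity, $2^t\le 1+t$ on $[0,1]$ and $2^t\ge1+t$ on $[-1,0]$, so $t2^t\le t+t^2$. Thus (\ref{mgf}) holds for $S=|X|_p^p/b$ and $\mu=na/b$, and Lemma \ref{lem} yields $\||X|_p-n^{1/p}m_p\|_{\psi_p}\le(16b)^{1/p}$.
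\end{proof}

\begin{exa}\label{bern}
The logarithm in Proposition \ref{sharp} is needed for every $p\ge2$. Let $n\ge2$, and let the $X_i$ be independent Bernoulli variables with mean $1/n$. Then $m_p^p=1/n$ and $K_p^p=1/\ln(n+1)$, so $K_p/m_p\to\infty$ as $n\to\infty$. Since $\mathbb{P}(X=0)=(1-1/n)^n\ge1/4$, for every $L>0$ we have
$$
\E\exp\Big(\big||X|_p-1\big|^p/L^p\Big)\ge 1+\tfrac14\big(e^{1/L^p}-1\big).
$$
Therefore $\||X|_p-1\|_{\psi_p}^p\ge1/\ln5$. On the other hand, $2K_p^p/m_p^p\le(n+1)^2$, so the $p$-th power of the bound in Proposition \ref{sharp} is at most $32/\ln2<75/\ln 5$. For these vectors the bound is thus accurate within the factor $75^{1/p}<9$.
\end{exa}

\begin{rem}
The two integrals of the tail function that enter the proof of Proposition \ref{sharp}, with weights $1$ and $e^y$, also appear in \cite[Lem.~2.1]{JLPY}. There they are used to bound each moment, and the moments are then summed; here one application of Jensen's inequality replaces both steps. Example \ref{bern} follows \cite[Prop.~4.5]{JLPY}, where scaled Bernoulli variables show optimality for $p=2$.
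\end{rem}

\end{document}
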